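\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Os}{O_{*}}

\title{\LARGE \bf Bounded Regret and Sharp Pathwise Rates\\ for Two-Player Zero-Sum Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the regret of self-play in zero-sum linear quadratic games with unknown dynamics. Wang, Sun, and Malikopoulos bounded the gap between the cumulative cost and $T$ times the game value by $O(\sqrt T)$, assuming persistent excitation. We remove that assumption and reduce the bound to $O(1)$. With high probability, the same algorithm has pathwise regret $O(T^{1/3})$ in general and $O(T^{1/4})$ when the state matrix is nonsingular. We prove that both exponents are minimax optimal. We also find the optimal trade-off between pathwise regret and the distance of play from equilibrium.
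\end{abstract}

\section{Introduction}

Zero-sum linear quadratic (LQ) games describe two agents with opposite goals who act on one linear system, and they underlie $H_\infty$ control \cite{basar}. With known dynamics, the saddle point is a pair of linear feedback laws given by a generalized algebraic Riccati equation (GARE). With unknown dynamics, the players must identify the system as they play. Regret measures how far the accumulated cost then drifts from the value of the game.

For a single agent, the optimal regret over $T$ steps is of order $\sqrt T$ up to logarithms \cite{as11,mania,sf}, and faster rates rely on structural knowledge of the system \cite{cassel,liu,vignola}. For games, Liu and Guo \cite{liuguo} proved asymptotic convergence to equilibrium in continuous time, and Chu, Gao, and Zhang \cite{chu} obtained convergence rates for uncoupled learning in the nonzero-sum case. The closest work is that of Wang, Sun, and Malikopoulos \cite{wsm}. They let both players follow one certainty-equivalent algorithm and study the absolute gap between the cumulative cost and $T$ times the value, a criterion also used for matrix games \cite{cardoso}. Their main result \cite[Theorem~2]{wsm} bounds this gap by $O(\sqrt T)$ under a persistent excitation assumption, whose relaxation they leave open. We know of no better bound for this problem.

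In this paper, we show that $\sqrt T$ is not the right rate. Exploration by the minimizer raises the cost and exploration by the maximizer lowers it, so the two can be balanced. The difficulty is that the correct balance depends on the unknown system. We address it with a bias correction, which removes the mean effect of estimation error, and a small tilt of the feedback gains, which makes the balance insensitive to the parameters that are learned slowly.

Our contributions are as follows. First, we bound the regret of \cite{wsm} by a constant, with no excitation assumption and no knowledge of the horizon. Second, we bound the pathwise regret by $O(T^{1/3})$, and by $O(T^{1/4})$ for a nonsingular state matrix. Third, we prove matching lower bounds for all algorithms. We also show that pathwise regret $T^\alpha$ requires a total squared deviation of order $T^{1-\alpha}$ from the equilibrium actions, which our algorithm attains. As in \cite{wsm}, both players follow the algorithm. We make no claim about an opponent who departs from it.

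Section~\ref{sec:problem} sets up the game and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} contains the upper and lower bounds, Section~\ref{sec:examples} applies them to two examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tuple of matrices. The positive constants $c,C$ and $\rho<1$ may change from line to line. They never depend on the time or the episode.

\subsection{Game and Assumptions}

The system and the stage cost are
\begin{align*}
x_{t+1}&=Ax_t+B_1u_t+B_2v_t+w_t,\\
c_t&=x_t^\top Qx_t+u_t^\top R_uu_t-v_t^\top R_vv_t,
\end{align*}
with $x_t\in\mathbb R^n$. Player~1 minimizes with $u_t\in\mathbb R^{m_1}$ and player~2 maximizes with $v_t\in\mathbb R^{m_2}$, where $m_1,m_2\ge1$. The weights $Q\succeq0$ and $R_u,R_v\succ0$ are known. Put $a_t=(u_t;v_t)$, $z_t=(x_t;a_t)$, $B=[B_1\ B_2]$, $\Theta=[A\ B]$, and $R=\diag(R_u,-R_v)$.

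A \emph{model} is a pair $\theta=(\Theta,\Sigma)$, where $\Sigma\succ0$ is a noise covariance. We call $\theta$, or $\Theta$, \emph{regular} if the GARE
\begin{equation}\label{eq:gare}
\begin{gathered}
P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA,\\
H=R+B^\top PB,
\end{gathered}
\end{equation}
has a solution $P\succ0$ such that $R_v-B_2^\top PB_2\succ0$ and
\[
F=A-BG,\qquad G=H^{-1}B^\top PA,
\]
is Schur stable. The gain $G$ stacks the equilibrium gains of the two players. The diagonal blocks of $H$ satisfy $H_{11}\succ0$ and $H_{22}\prec0$. A star marks quantities of the true model $\theta_\star=(\Theta_\star,\Sigma_w)$, all of which is unknown. The value of the game is $J_\star=\tr(P_\star\Sigma_w)$.

The algorithm uses standard Gaussian vectors $\xi_t\in\mathbb R^{m_1+m_2}$. Let $\cF_t$ be generated by $x_0$ and $(\xi_j,w_j)_{j<t}$. Each $\xi_t$ is independent of $\cF_t$.

\begin{assumption}\label{as:main}
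(i) The true model is regular.
(ii) A gain $G_0$ with $A_\star-B_\star G_0$ Schur stable is given.
(iii) Conditionally on $\cF_t$ and $\xi_t$, the noise $w_t$ is centered and $\sigma_w^2$-sub-Gaussian with covariance $\Sigma_w\succ0$. The state $x_0$ is sub-Gaussian.
\end{assumption}

Part (i) is the solvability condition of \cite{wsm}, and part (ii) takes the place of the initial gains and certified model used there. Part (iii) adds to the noise model of \cite{wsm} a constant, nonsingular conditional covariance and a tail condition on $x_0$. Nothing is assumed about the regressors $z_t$.

\subsection{Regret}

The regret defined in \cite{wsm} is
\[
\Reg(T)=\sum_{t<T}\E[c_t]-TJ_\star .
\]
The theorem in \cite{wsm} is stated with high probability, so we also treat the random counterpart of this number. For every regular model and every $z=(x;a)$, completing the square gives
\begin{multline}\label{eq:square}
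x^\top(Q-P)x+a^\top Ra+(\Theta z)^\top P\,\Theta z\\
=(a+Gx)^\top H(a+Gx).
\end{multline}
With $e_t=a_t+G_\star x_t$, define the \emph{pathwise regret} and the \emph{deviation} by
\[
\cR_T=\sum_{t<T}e_t^\top H_\star e_t,\qquad \cD_T=\sum_{t<T}\|e_t\|^2 .
\]
Summing \eqref{eq:square} along the trajectory yields
\begin{multline}\label{eq:telescope}
\sum_{t<T}c_t-TJ_\star=\cR_T+x_0^\top P_\star x_0-x_T^\top P_\star x_T\\
+\sum_{t<T}\big(2w_t^\top P_\star\Theta_\star z_t+w_t^\top P_\star w_t-J_\star\big).
\end{multline}
The last sum is a martingale that is present even under exact equilibrium play. Thus $\cR_T$ is the part of the realized regret caused by learning, namely the policy gap and the exploration cost together.

Since $e_t=[G_\star\ I]z_t$, we have $\lambda_{\min}(\sum_{t<T}z_tz_t^\top)\le\cD_T$. The linear growth of this eigenvalue assumed in \cite[Assumption~2]{wsm} therefore fails whenever $\cD_T=o(T)$, that is, whenever play approaches equilibrium.

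\section{Algorithm Design}\label{sec:alg}

The algorithm has an exponent $\alpha\in(0,1/2]$ and a switch $\tau\in\{0,1\}$ that turns the tilt on. We allow $\tau=1$ only if $A_\star$ is nonsingular. Corollary~\ref{cor:auto} shows how to choose both from data. Episode $k\ge1$ starts at $t_k=2^k-2$ and has length $N_k=2^k$. Its exploration level and clipping level are
\[
s_k=N_k^{-\alpha},\qquad \ell_k=N_k^{1/16}.
\]

\subsection{Parameter Estimation}

Let $\cI_k^1,\cI_k^2$ be the two halves of episode $k$. On each half we compute the least squares model $\theta_k^i=(\Theta_k^i,\Sigma_k^i)$:
\begin{equation}\label{eq:ls}
\begin{aligned}
\Theta_k^i&=\Big(\sum x_{t+1}z_t^\top\Big)\Big(\sum z_tz_t^\top\Big)^{\dagger},\\
\Sigma_k^i&=\frac2{N_k}\sum(x_{t+1}-\Theta_k^iz_t)(x_{t+1}-\Theta_k^iz_t)^\top .
\end{aligned}
\end{equation}
The sums run over $t\in\cI_k^i$, and $\dagger$ is the pseudoinverse.

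\subsection{Balanced Policy Selection}

A policy $\pi=(G',\Gamma)$ plays $a_t=-G'x_t+\Gamma^{1/2}\xi_t$. If $\theta$ is regular and $F'=A-BG'$ is Schur stable, let $X(\pi,\theta)$ solve $X=F'XF'^\top+B\Gamma B^\top+\Sigma$. By \eqref{eq:square}, the average cost of $\pi$ in the model $\theta$ exceeds the value by
\[
g(\pi,\theta)=\tr\!\big(H[\Gamma+(G'-G)X(\pi,\theta)(G'-G)^\top]\big).
\]
This formula is affine in $\Gamma$, and we use it for every symmetric $\Gamma$.

For a regular model $\theta$, put $X=X((G,0),\theta)$ and
\[
\omega=-\frac{\tr H_{11}}{\tr H_{22}}>0,\qquad \Gamma^\circ=\diag(I_{m_1},\omega I_{m_2}).
\]
Then $\tr(H\Gamma^\circ)=0$. The \emph{tilt} is $\Lambda=0$ if $\tau=0$. If $\tau=1$, it is the solution of
\begin{equation}\label{eq:tilt}
FX\Lambda^\top=B\Gamma^\circ .
\end{equation}
For real $s$ and $b$, define
\[
\pi(\theta,s,b)=\big(G+s\Lambda,\ \diag(sI_{m_1},s'I_{m_2})\big),
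\]
where $s'$ solves the scalar linear equation
\begin{equation}\label{eq:balance}
g(\pi(\theta,s,b),\theta)=-b .
\end{equation}

Given two models $\theta^1,\theta^2$ with mean $\bar\theta$, the update is
\begin{equation}\label{eq:update}
\Pi_s(\theta^1,\theta^2)=\pi(\bar\theta,\hat s,\hat b),
\end{equation}
where, with $\kappa=\|H\|\tr X/\tr H_{11}$,
\begin{align*}
\hat b&=\tfrac12\textstyle\sum_{i=1}^2g\big(\pi(\theta^i,s,0),\bar\theta\big),\\
\hat s&=s+\kappa(\bar\theta)\textstyle\sum_{i=1}^2\|G(\theta^i)-G(\bar\theta)\|^2 .
\end{align*}
The number $\hat b$ estimates the excess cost due to estimation error by treating $\bar\theta$ as the truth. This follows the half-sample and bootstrap bias corrections of Quenouille \cite{quenouille} and Efron \cite{efron}. Raising $s$ to $\hat s$ keeps the variance of player~2 positive after the correction.

\subsection{Saturated Control Update}

In episode $k$, with policy $\pi_k=(G_k,\Gamma_k)$, the players apply
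\begin{equation}\label{eq:control}
a_t=-G_0x_t+\sat_{h_t}\!\big((G_0-G_k)x_t\big)+\Gamma_k^{1/2}\xi_t .
\end{equation}
Here $\sat_h$ clips each coordinate to $[-h,h]$, with $h_t=\ell_k$ on $\cI_k^1$ and $h_t=\sqrt{\ell_k}$ on $\cI_k^2$. Clipping limits the damage from a bad estimate, as does the circuit breaker of Lu and Mo \cite{lumo}. The lower level on $\cI^2_k$ lets the next episode start well inside its linear range. Algorithm~\ref{alg} lists the steps. Each update solves three GAREs and a fixed number of linear equations.

\begin{algorithm}[t]
\caption{Balanced Online Learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Stabilizing gain $G_0$, exponent $\alpha$, switch $\tau$.
\STATE Set $\pi_1\leftarrow(G_0,s_1I)$.
\FOR{$k=1,2,\ldots$}
\STATE Apply \eqref{eq:control} for $N_k$ steps.
\STATE Compute $\theta_k^1,\theta_k^2$ from \eqref{eq:ls}.
\STATE Set $\pi_{k+1}\leftarrow\Pi_{s_{k+1}}(\theta_k^1,\theta_k^2)$.
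\IF{this is undefined, or $\ell_{k+1}^{-9}I\preceq\Gamma_{k+1}\preceq I$ fails}
\STATE Set $\pi_{k+1}\leftarrow(G_0,s_{k+1}I)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Local Perturbation of the Balanced Policy}

We first record standard facts about the GARE. The smoothness argument is that of \cite[Theorem~1]{wsm}.

\begin{lemma}\label{lem:gare}
The regular models form an open set. On it, $P$ is unique, $P,G,H$ are smooth, and $F$ has the same rank as $A$. For a direction $\dot\Theta=[\dot A\ \dot B]$, put $E_1=\dot A-\dot BG$ and $E_2=\dot B$. The directional derivatives satisfy
\begin{align}
\dot P-F^\top\dot PF&=E_1^\top PF+F^\top PE_1,\label{eq:dP}\\
H\dot G&=E_2^\top PF+B^\top\dot PF+B^\top PE_1 .\label{eq:dG}
\end{align}
\end{lemma}

\begin{proof}
From \eqref{eq:gare}, $RG=B^\top PF$ and
\[
P=Q+A^\top PF=Q+G^\top RG+F^\top PF .
\]
Two stabilizing solutions therefore satisfy $P-P'=A^\top PF-F'^\top P'A=F'^\top(P-P')F$, so they coincide. The derivative of the GARE residual in $P$ is the invertible map $Y\mapsto Y-F^\top YF$. The implicit function theorem gives openness and smoothness. Differentiating $P=Q+G^\top RG+F^\top PF$ and $RG=B^\top PF$, with $\dot F=E_1-B\dot G$, gives \eqref{eq:dP} and \eqref{eq:dG}. Finally, $A=(I+BR^{-1}B^\top P)F$, and the first factor has determinant $\det(R^{-1}H)\ne0$.
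\end{proof}

The next lemma explains the design. Write $\Delta^i=\theta^i-\theta_\star$, $\Delta=(\Delta^1,\Delta^2)$, and $\bar\Delta=\bar\theta-\theta_\star$. Subscripts $A,B$ denote blocks.

\begin{lemma}\label{lem:policy}
If $\|\Delta\|$ and $s>0$ are small enough, then $\Pi_s(\theta^1,\theta^2)=(G',\Gamma)$ is defined, and
\begin{equation}\label{eq:size}
\begin{gathered}
\|G'-G_\star\|\le C(s+\|\Delta\|),\\
csI\preceq\Gamma\preceq C(s+\|\Delta\|^2)I .
\end{gathered}
\end{equation}
Uniformly in $s$,
\begin{multline}\label{eq:taylor}
g(\Pi_s(\theta^1,\theta^2),\theta_\star)=\lambda_s(\bar\Delta)+q_s(\Delta^1,\Delta^2)\\
+p_s(\Delta)+O(\|\Delta\|^4),
\end{multline}
where $\lambda_s$ is linear, $q_s$ is bilinear, and $p_s$ is a homogeneous cubic, all with bounded coefficients. Moreover, $|\lambda_s(\bar\Delta)|\le Cs\|\bar\Delta\|$. If $\tau=1$, then
\begin{equation}\label{eq:insensitive}
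|\lambda_s(\bar\Delta)|\le Cs\|\bar\Delta_A-\bar\Delta_BG_\star\|+Cs^2\|\bar\Delta\| .
\end{equation}
\end{lemma}

The proof is in Appendix~A. The quadratic term in \eqref{eq:taylor} pairs errors from different halves, so its mean is nearly zero. The main term in \eqref{eq:insensitive} involves only the closed-loop error. As observed for a single agent in \cite{sf}, that error decays faster than the error in $B$.

\section{Convergence Analysis}\label{sec:analysis}

Assumption~\ref{as:main} is in force for all upper bounds. We drop the index from $N_k,s_k,\ell_k$ and put
\[
\varepsilon=(sN)^{-1/2},\qquad\text{so that}\qquad \varepsilon^2\le N^{-1/2}\le s .
\]
These quantities change by bounded factors between consecutive episodes.

\subsection{Estimation Bounds}

For a family of random matrices $Y$ and deterministic numbers $y>0$, write $Y=\Os(y)$ if $\|Y\|_{L^p}\le Cp^Cy$ for all $p\ge2$, with one $C$ for the whole family. By the inequalities of Minkowski and H\"older, such bounds can be added and multiplied. Real martingale differences satisfy
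\[
\textstyle\|\sum d_t\|_{L^p}^2\le(p-1)\sum\|d_t\|_{L^p}^2
\]
for $p\ge2$ \cite{rio}. Hence a sum of at most $N$ martingale differences, each $\Os(y)$, is $\Os(y\sqrt N)$.

An event is \emph{negligible} if its indicator is $\Os(N^{-j})$ for every $j$. A statement holds \emph{with overwhelming probability} (w.o.p.) if it holds outside a negligible event. For an $\Os$ bound, this means that the variable is set to zero on that event. We use three elementary facts.
\begin{itemize}
\item If $Y=\Os(N^{-c})$ and $r>0$ is fixed, then $\|Y\|\le r$ w.o.p., because $\mathbf 1\{\|Y\|>r\}\le(\|Y\|/r)^j$.
\item A union of $N$ uniformly negligible events is negligible, and any events in finitely many episodes are negligible.
\item If $Y=\Os(y)$ w.o.p., $Y=\Os(N^C)$, and $y\ge N^{-C}$, then $Y=\Os(y)$.
\end{itemize}

The first estimate holds however poor the current gain is, so the algorithm recovers from a bad episode.

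\begin{lemma}\label{lem:coarse}
Let $(G_k,\Gamma_k)$ be any $\cF_{t_k}$-measurable policies with $\ell_k^{-9}I\preceq\Gamma_k\preceq I$. Under \eqref{eq:control}, $z_t=\Os(\ell)$ in episode $k$ and $x_{t_k}=\Os(\sqrt\ell)$. Moreover, $\theta_k^i-\theta_\star=\Os(1/\ell)$ w.o.p.
\end{lemma}

The proof is in Appendix~B. Fix $r_0>0$ so small that $\|(A_\star-B_\star G)^j\|\le C\rho^j$ whenever $\|G-G_\star\|\le r_0$. With $c$ from \eqref{eq:size}, let
\[
\cG_k=\{\|G_k-G_\star\|\le r_0,\ \Gamma_k\succeq cs_kI\}\in\cF_{t_k}.
\]
By Lemmas~\ref{lem:policy} and~\ref{lem:coarse}, w.o.p.\ the update \eqref{eq:update} is accepted and $\cG_k$ occurs. On $\cG_k$ put $X_k=X(\pi_k,\theta_\star)$, so that $\Sigma_w\preceq X_k\preceq CI$.

\begin{lemma}\label{lem:fine}
Under Algorithm~\ref{alg}, $x_t=\Os(1)$, and w.o.p.\ no clipping occurs in episode $k$. In addition:

(a) For each deterministic interval $\cI$ in episode $k$, w.o.p.
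\[
\textstyle\sum_{t\in\cI}x_tx_t^\top=|\cI|X_k+M_{\cI}+\Os(1),
\]
where $M_\cI=\Os(\sqrt N)$ and $\E[M_\cI\mid\cF_{t_k}]=0$.

(b) The errors $\Delta^i=\theta_k^i-\theta_\star$ satisfy $\Delta^i=\mu^i+\Os(\varepsilon/\sqrt N)$ w.o.p., where $\mu^i=\Os(\varepsilon)$, $\E\mu^i=0$, and $\E[\mu^1\otimes\mu^2]=0$. Every product of three entries of $\mu=(\mu^1,\mu^2)$ has expectation $O(\varepsilon^2/\sqrt N)$.

(c) W.o.p., $G_k-G_\star=\Os(s+\varepsilon)$, $\Gamma_k=\Os(s)$, and $\Delta_A^i-\Delta_B^iG_\star=\Os(N^{-1/2})$.
\end{lemma}

The proof is in Appendix~C.

\subsection{Regret Decomposition and Bounding}

\begin{lemma}\label{lem:episode}
Let $\cI$ be a deterministic interval in episode $k$, and let $\cR(\cI)=\sum_{t\in\cI}e_t^\top H_\star e_t$. Then $\sum_{t\in\cI}\|e_t\|^2=\Os(sN)$, and
\begin{align}
\cR(\cI)&=\begin{cases}\Os(1/s+\sqrt{sN}),&\tau=0,\\ \Os(1/s+s\sqrt N),&\tau=1,\end{cases}\label{eq:ep-path}\\
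|\E\,\cR(\cI)|&\le C\Big(\sqrt s+\frac1{s\sqrt N}\Big).\label{eq:ep-mean}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coarse}, $e_t=\Os(\ell)$, so negligible events do not affect the claims. Put $\tilde G=(G_k-G_\star)\mathbf 1_{\cG_k}$ and $\eta_t=\Gamma_k^{1/2}\xi_t$. Both are $\Os(\sqrt s)$ by Lemma~\ref{lem:fine}(c). W.o.p., $e_t=\eta_t-\tilde Gx_t=\Os(\sqrt s)$, which proves the first claim.

Expanding the quadratic form and using Lemma~\ref{lem:fine}(a), we get w.o.p.
\begin{equation}\label{eq:decomp}
\cR(\cI)=|\cI|\,g(\pi_k,\theta_\star)+Z+\Os(s),
\end{equation}
where
\begin{multline*}
Z=\tr(\tilde G^\top H_\star\tilde GM_\cI)\\
+\sum_{t\in\cI}\big(\eta_t^\top H_\star\eta_t-\tr(H_\star\Gamma_k)-2\eta_t^\top H_\star\tilde Gx_t\big).
\end{multline*}
The summands are martingale differences. Hence $\E Z=0$ and $Z=\Os(s\sqrt N)$.

Apply Lemma~\ref{lem:policy} to the estimates from episode $k-1$. By Lemma~\ref{lem:fine}(b), $g(\pi_k,\theta_\star)=\Os(s\varepsilon+\varepsilon^2)$ w.o.p. If $\tau=1$, then \eqref{eq:insensitive} and Lemma~\ref{lem:fine}(c) improve this to $\Os(s/\sqrt N+\varepsilon^2)$, since $s\varepsilon\le N^{-1/2}$. Substituting in \eqref{eq:decomp} gives \eqref{eq:ep-path}.

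For the mean, replace $\Delta$ by $\mu$ in \eqref{eq:taylor}. W.o.p.,
\[
g(\pi_k,\theta_\star)=Y+\Os\big((s\varepsilon+\varepsilon^2)/\sqrt N+\varepsilon^4\big),
\]
where $Y=\frac12\lambda_s(\mu^1+\mu^2)+q_s(\mu^1,\mu^2)+p_s(\mu)$. Since $\varepsilon^4\le\varepsilon^2/\sqrt N$, it follows that
\[
\cR(\cI)-|\cI|Y-Z=\Os\Big(\sqrt s+\frac1{s\sqrt N}\Big).
\]
This holds without an exceptional event because the left side is $\Os(N^C)$. By Lemma~\ref{lem:fine}(b), $N|\E Y|\le C\varepsilon^2\sqrt N=C/(s\sqrt N)$. Taking expectations proves \eqref{eq:ep-mean}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold, let $\alpha\in(0,1/2]$, and suppose that $A_\star$ is nonsingular if $\tau=1$. For every $T\ge2$, Algorithm~\ref{alg} satisfies
\[
|\Reg(T)|\le\begin{cases}C,&\alpha<1/2,\\ C\log T,&\alpha=1/2.\end{cases}
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, it also satisfies $\cD_T\le C_\delta T^{1-\alpha}$ and
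\[
|\cR_T|\le\begin{cases}C_\delta\,(T^\alpha+T^{(1-\alpha)/2}),&\tau=0,\\ C_\delta\,(T^\alpha+T^{1/2-\alpha}),&\tau=1,\end{cases}
\]
where $C_\delta=C\log^C(e/\delta)$. The constant $C$ depends only on $\theta_\star$, $Q$, $R$, $G_0$, $\alpha$, and the sub-Gaussian constants. It is uniform over compact sets of models that satisfy the hypotheses.
\end{theorem}

\begin{proof}
The times $t<T$ meet $O(\log T)$ episodes, each with $N_k\le2T$. By \eqref{eq:telescope} and $x_T=\Os(1)$, we have $\Reg(T)=\E\cR_T+O(1)$. By \eqref{eq:ep-mean},
\[
|\E\cR_T|\le C\sum_{k:\,2^k\le2T}\big(2^{-k\alpha/2}+2^{-k(1/2-\alpha)}\big),
\]
which proves the first claim. The $\Os$ bounds of Lemma~\ref{lem:episode} sum geometrically to the stated powers of $T$. Markov's inequality with $p=2\log(e/\delta)$ gives the tail bounds. All constants come from local bounds on smooth functions of the model and on stable matrices, so they are locally uniform.
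\end{proof}

The best choices are $(\alpha,\tau)=(1/3,0)$ and $(1/4,1)$. One need not know beforehand which applies.

\begin{corollary}\label{cor:auto}
Start with $(\alpha,\tau)=(1/3,0)$. In episode $k+1$, use $(1/4,1)$ if the smallest singular value of the $A$ block of $\Theta_k^1$ is at least $\ell_k^{-1/2}$, and use $(1/3,0)$ otherwise. Then $\sup_T|\Reg(T)|<\infty$. With probability at least $1-\delta$, $|\cR_T|\le C_\delta T^{1/4}$ if $A_\star$ is nonsingular, and $|\cR_T|\le C_\delta T^{1/3}$ otherwise. The constants depend on $\theta_\star$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:coarse} still applies, so w.o.p.\ the test decides correctly whether $A_\star$ is singular. The proofs of Lemmas~\ref{lem:fine} and~\ref{lem:episode} use the form of the update only outside negligible events. They therefore hold with the correct deterministic pair $(\alpha,\tau)$.
\end{proof}

\subsection{Matching Lower Bounds}

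Now let $x_0$ be fixed and let the $w_t$ be independent $\mathcal N(0,\Sigma_w)$. An \emph{algorithm} is any rule that chooses $a_t$ from $x_0,\ldots,x_t$, the past actions, and independent randomness. It may know $T$, $\Sigma_w$, and the center $\Theta_{\rm c}$ below.

\begin{theorem}\label{thm:lower}
Let $\Theta_{\rm c}$ be regular, with $A_{\rm c}\ne0$ and $B_{\rm c}R^{-1}B_{\rm c}^\top\ne0$, and let $\delta\in(0,1)$. There are $c,r,T_0>0$ with the following property. For every $T\ge T_0$, every algorithm, and each statement below, there is a regular $\Theta_\star$ with $\|\Theta_\star-\Theta_{\rm c}\|\le rT^{-1/4}$ for which the statement holds with probability at least $1-\delta$.

(i) $|\cR_T|\ge cT^{1/4}$.

(ii) $|\cR_T|\ge cT^{1/3}$, provided that some vector $y$ satisfies
\begin{equation}\label{eq:singular}
y^\top F_{\rm c}=0,\qquad y^\top B_{\rm c}H_{\rm c}^{-1}B_{\rm c}^\top y\ne0 .
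\end{equation}

(iii) $|\cR_T|>\varrho$ or $\cD_T\ge cT/\varrho$, where $\varrho\in[1,c\sqrt T]$ is any prescribed level.
\end{theorem}

The proof is in Appendix~D. Lower bounds for a single agent use the nonnegativity of each term of the regret, which fails here. Instead, we view $\cR_T$ as a function of the unknown model and show that it can be small only if its gradient and Hessian are small on the scale of the posterior.

Every open set of regular models contains an admissible center, so (i) matches the rate $T^{1/4}$ of Theorem~\ref{thm:upper}. Near a center satisfying \eqref{eq:singular}, (ii) matches the rate $T^{1/3}$. By (iii), pathwise regret $O(T^\alpha)$ with $\alpha<1/2$ forces a deviation of order $T^{1-\alpha}$. Theorem~\ref{thm:upper} attains this pair for all $\alpha\ge1/4$ when $A_\star$ is nonsingular, and for all $\alpha\ge1/3$ in general.

Since $|\cR_T|\le\|H_\star\|\cD_T$, (iii) also shows that the deviation cannot be uniformly $o(\sqrt T)$. Thus $\alpha=1/2$ gives the optimal deviation together with $|\Reg(T)|=O(\log T)$. Bounded regret costs only an arbitrarily small power of $T$ in the deviation.

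\section{Examples}\label{sec:examples}

Consider first the three-state game simulated in \cite[Section~V]{wsm}, whose regularity we take from that paper. Its state matrix is strictly diagonally dominant and hence nonsingular. The first diagonal entry of $BR^{-1}B^\top$ is $0.64/1.1-0.01/2.5\ne0$. On a small neighborhood of this game, $\Reg(T)$ can therefore be kept bounded, and the minimax pathwise rate is exactly $T^{1/4}$.

Next take $Q=I_2$, $R_u=R_v=1$, and
\[
A=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad B_2=\begin{bmatrix}0\\0\end{bmatrix}.
\]
Then $P=\diag(4/3,1)$, $G=0$, $F=A$, and $H=\diag(2,-1)$, so the game is regular. Condition \eqref{eq:singular} holds with $y=(0;1)$. On a small neighborhood of this game, the minimax pathwise rate is exactly $T^{1/3}$. In particular, the constant in the $T^{1/4}$ bound cannot remain bounded near every singular state matrix.

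\section{Concluding Remarks}\label{sec:conclusion}

In this paper, we showed that self-play in an unknown zero-sum LQ game can keep the expected cumulative cost within a constant of $TJ_\star$, without assuming persistent excitation. The optimal pathwise rates are $T^{1/4}$ for generic games and $T^{1/3}$ in the worst case. These gains rest on cancellation between the two players, and Theorem~\ref{thm:lower} gives the exact price of a pathwise improvement in distance from equilibrium.

We did not optimize the constants or track their dependence on the dimensions. That dependence, and an extension to partially observed games, remain open.

\section*{APPENDIX}

\subsection*{A. Proof of Lemma~\ref{lem:policy}}

\emph{Step 1: smoothness.} Equation \eqref{eq:balance} reads
\[
s\tr H_{11}+s'\tr H_{22}+s^2\tr\!\big(H\Lambda X(\pi,\theta)\Lambda^\top\big)=-b ,
\]
and $X(\pi,\theta)$ is affine in $s'$. Thus
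\begin{equation}\label{eq:sprime}
s'=\frac{s\tr H_{11}+b+O(s^2)}{-\tr H_{22}+O(s^2)},
\end{equation}
where both $O(s^2)$ terms are smooth in $(\theta,s)$. By Lemma~\ref{lem:gare}, $F_\star$ is invertible when $\tau=1$. Hence
\[
\phi(\theta',\theta,s,b)=g(\pi(\theta',s,b),\theta)
\]
is smooth on an open neighborhood of $(\theta_\star,\theta_\star,0,0)$. It satisfies $\phi(\theta,\theta,s,b)=-b$. It follows that $\hat s$, $\hat b$, and the left side of \eqref{eq:taylor} are smooth in $(\Delta,s)$ near $(0,0)$. All Taylor remainders below are therefore uniform in $s$.

\emph{Step 2: the bounds \eqref{eq:size}.} Since $\hat b=0$ at $\Delta=0$, we have $\partial_s\hat b=O(\|\Delta\|)$. At $s=0$, the $i$th summand of $\hat b$ is $\tr(H(\bar\theta)D_iX_i'D_i^\top)$, with $D_i=G(\theta^i)-G(\bar\theta)$ and $X_i'=X(\bar\theta)+O(\|\Delta\|)$. The definition of $\hat s$ now gives
\[
|\hat b|\le\big(\tfrac12+O(\|\Delta\|)\big)\,\hat s\,\tr H_{11}(\bar\theta).
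\]
By \eqref{eq:sprime}, the variance of player~2 lies between $\omega(\bar\theta)\hat s/3$ and $2\omega(\bar\theta)\hat s$. Since $s\le\hat s\le s+C\|\Delta\|^2$ and $G'=G(\bar\theta)+\hat s\Lambda(\bar\theta)$, we obtain \eqref{eq:size}.

\emph{Step 3: the expansion.} Define $\lambda_s$ and the symmetric form $q_s$ by
\[
\phi(\bar\theta,\theta_\star,s,0)=\lambda_s(\bar\Delta)+q_s(\bar\Delta,\bar\Delta)+O(\|\bar\Delta\|^3).
\]
Let $\tilde\Delta=(\Delta^1-\Delta^2)/2$, so that $\theta^{1},\theta^2=\bar\theta\pm\tilde\Delta$. In the expansion of $\hat b$ around $\bar\theta$, the constant term vanishes and the linear terms cancel. Hence $\hat b=q_s(\tilde\Delta,\tilde\Delta)+O(\|\Delta\|^3)$.

The function $\phi(\bar\theta,\theta_\star,s,b)+b$ vanishes at $\bar\theta=\theta_\star$ for all $(s,b)$. Its derivatives in $(s,b)$ are therefore $O(\|\Delta\|)$. As $\hat s-s$ and $\hat b$ are $O(\|\Delta\|^2)$,
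\[
\phi(\bar\theta,\theta_\star,\hat s,\hat b)=\phi(\bar\theta,\theta_\star,s,0)-\hat b+O(\|\Delta\|^3).
\]
The linear part of this function is $\lambda_s(\bar\Delta)$. Its quadratic part is $q_s(\bar\Delta,\bar\Delta)-q_s(\tilde\Delta,\tilde\Delta)=q_s(\Delta^1,\Delta^2)$. Taylor's theorem to third order gives \eqref{eq:taylor}.

\emph{Step 4: the linear term.} Since $\phi(\theta,\theta,s,0)=0$, the form $-\lambda_s$ is the derivative at $\theta_\star$ of $\theta\mapsto g(\pi,\theta)$ for the fixed policy $\pi=\pi(\theta_\star,s,0)$. We omit stars. This policy has gain $G+s\Lambda$ and covariance $s\Gamma^\circ+O(s^2)$, and $X(\pi,\theta_\star)=X+O(s)$. Therefore
\[
-\lambda_s(\dot\theta)=s\tr(\dot H\Gamma^\circ)-2s\tr(H\dot GX\Lambda^\top)+O(s^2\|\dot\theta\|),
\]
which is $O(s\|\dot\theta\|)$. By \eqref{eq:dP}, $\dot P=O(\|E_1\|)$. Using \eqref{eq:dG} and $\dot H=E_2^\top PB+B^\top PE_2+B^\top\dot PB$, the first two terms equal
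\[
2s\tr\!\big(E_2^\top P(B\Gamma^\circ-FX\Lambda^\top)\big)+O(s\|E_1\|).
\]
If $\tau=1$, the trace vanishes by \eqref{eq:tilt}. This proves \eqref{eq:insensitive}. \hfill$\square$

\subsection*{B. Proof of Lemma~\ref{lem:coarse}}

Under \eqref{eq:control}, the stable matrix $A_\star-B_\star G_0$ is driven by inputs that are $\Os(h_t)$. Hence $x_t=\Os(1+\sum_{j<t}\rho^{t-j}h_j)$, which gives both state bounds.

Fix a half of episode $k$. All sums below run over it. Write $a_t=y_t+\Gamma_k^{1/2}\xi_t$, where $y_t=\Os(\ell)$ is $\cF_t$-measurable, and let $S=\sum z_tz_t^\top$. From
\[
x_{t+1}x_{t+1}^\top\succeq w_tw_t^\top+w_t(\Theta_\star z_t)^\top+\Theta_\star z_tw_t^\top
\]
we get $\sum x_tx_t^\top\succeq(N/2-1)\Sigma_w-\Os(\ell\sqrt N)$. Thus w.o.p.
\[
\textstyle\sum x_tx_t^\top\succeq2cNI,\qquad\sum\xi_t\xi_t^\top\succeq\frac N4I,
\]
and $\sum\|y_t\|^2\le\ell^3N$. Also, $Y=\|\sum\xi_t(x_t;y_t)^\top\|$ is $\Os(\ell\sqrt N)$.

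Let $\zeta=(p;q)$ be a unit vector, and put $\nu=\|\Gamma_k^{1/2}q\|$. On the event above,
\begin{align*}
\zeta^\top S\zeta&\ge\textstyle\sum(p^\top x_t+q^\top y_t)^2+N\nu^2/4-2\nu Y\\
&\ge\textstyle\sum(p^\top x_t+q^\top y_t)^2+N\nu^2/8-8Y^2/N .
\end{align*}
The sum is nonnegative and at least $cN\|p\|^2-\ell^3N\|q\|^2$. It is therefore at least $\ell^{-12}/16$ times that expression. Since $N=\ell^{16}$ and $N\nu^2\ge\ell^7\|q\|^2$, we obtain
\[
\zeta^\top S\zeta\ge\tfrac1{16}\big(c\ell^4\|p\|^2+\ell^7\|q\|^2\big)-8Y^2/N .
\]
As $Y^2/N=\Os(\ell^2)$, we conclude that $S\succeq c\ell^4I$ w.o.p.

We now use the self-normalized inequality \cite[Theorem~1]{aps}. For each coordinate $j$, with probability at least $1-\delta$,
\[
\Big\|(I+S)^{-1/2}\sum z_tw_{t,j}\Big\|^2\le\sigma_w^2\log\frac{\det(I+S)}{\delta^2}.
\]
Since $\tr S=\Os(\ell^2N)$, we have $\log\det(I+S)=\Os(\log N)$. Thus $(\sum w_tz_t^\top)S^{-1/2}=\Os(\ell)$ w.o.p. The remaining claim follows from the identities
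\begin{equation}\label{eq:lserr}
\begin{aligned}
\Theta_k^i-\Theta_\star&=\textstyle(\sum w_tz_t^\top)S^{-1},\\
\tfrac N2\Sigma_k^i&=\textstyle\sum w_tw_t^\top-(\sum w_tz_t^\top)S^{-1}(\sum z_tw_t^\top).
\end{aligned}
\end{equation}
\hfill$\square$

\subsection*{C. Proof of Lemma~\ref{lem:fine}}

All auxiliary variables in this proof are set to zero outside $\cG_k$. This preserves martingale properties because $\cG_k\in\cF_{t_k}$. Put $F_k=A_\star-B_\star G_k$.

\emph{Step 1: the state.} Start the unclipped system at $x_{t_k}$ with the same noises. By Lemma~\ref{lem:coarse}, its state is $\Os(1+\rho^{t-t_k}\sqrt\ell)$. This is $\Os(h_t/\sqrt\ell)$ in both halves. Since $G_0-G_k$ is bounded on $\cG_k$, w.o.p.\ the clipping level is never reached and the two trajectories coincide.

In particular, $x_{t_{k+1}}=\Os(1)$ w.o.p., and hence without exception by Lemma~\ref{lem:coarse}. Repeating the argument with $x_{t_k}=\Os(1)$ gives $x_t=\Os(1)$ for all $t$.

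\emph{Step 2: part (a).} Let $\nu_t=B_\star\Gamma_k^{1/2}\xi_t+w_t$. Without clipping,
\[
x_{t+1}x_{t+1}^\top-X_k=F_k(x_tx_t^\top-X_k)F_k^\top+d_t,
\]
where
\[
d_t=F_kx_t\nu_t^\top+\nu_tx_t^\top F_k^\top+\nu_t\nu_t^\top-\E[\nu_t\nu_t^\top\mid\cF_t]
\]
is an $\Os(1)$ martingale difference. The operator $\mathcal L_k(Y)=Y-F_kYF_k^\top$ has a uniformly bounded inverse on $\cG_k$. Summing over $\cI$ proves (a) with $M_\cI=\mathcal L_k^{-1}(\sum_{t\in\cI}d_t)$. The $\Os(1)$ remainder consists of the two boundary terms.

\emph{Step 3: linearization.} Let $\psi_t=(x_t;\xi_t)$ and $\Omega_k=\diag(X_k,I)$. Without clipping, $z_t=U_k\psi_t$, where
\[
U_k=\begin{bmatrix}I&0\\-G_k&\Gamma_k^{1/2}\end{bmatrix},\qquad\|U_k^{-1}\|\le C/\sqrt s .
\]
Sums now run over $\cI_k^i$. By (a) and the martingale bound, w.o.p.
\begin{equation}\label{eq:psi}
\textstyle\sum\psi_t\psi_t^\top=\frac N2\Omega_k+\Os(\sqrt N).
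\end{equation}
Also, $\sum w_t\psi_t^\top=\Os(\sqrt N)$. Inverting \eqref{eq:psi} in \eqref{eq:lserr} gives, w.o.p.,
\begin{align}
(\Theta_k^i-\Theta_\star)U_k&=\textstyle\frac2N\sum w_t\psi_t^\top\Omega_k^{-1}+\Os(1/N),\label{eq:linear}\\
\Sigma_k^i-\Sigma_w&=\textstyle\frac2N\sum(w_tw_t^\top-\Sigma_w)+\Os(1/N).\notag
\end{align}
The expansion in (b) thus holds with
\[
\mu^i=\frac2N\sum\big(w_t\psi_t^\top\Omega_k^{-1}U_k^{-1},\ w_tw_t^\top-\Sigma_w\big).
\]
These are sums of $\Os(\varepsilon/\sqrt N)$ martingale differences over disjoint time sets. Hence they are $\Os(\varepsilon)$, centered, and uncorrelated.

\emph{Step 4: third moments.} The covariance block of $\mu^i$ is $\Os(N^{-1/2})$. A triple product that contains one of its entries is therefore $\Os(\varepsilon^2/\sqrt N)$.

Let $Y_j=\sum_td_{j,t}$, $j=1,2,3$, be entries of the $\Theta$ blocks of $\mu$. Their increments are extended by zero to the whole episode. Put $[Y_j,Y_l]=\sum_td_{j,t}d_{l,t}$. A product of increments at three distinct times has mean zero, so
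\begin{multline*}
\E[Y_1Y_2Y_3]=\E\big[Y_1[Y_2,Y_3]+Y_2[Y_1,Y_3]\\
+Y_3[Y_1,Y_2]\big]-2\textstyle\sum_t\E[d_{1,t}d_{2,t}d_{3,t}].
\end{multline*}
The last sum is $O(\varepsilon^3/\sqrt N)$. A bracket between different halves is zero. Within one half, a bracket is an $\cF_{t_k}$-measurable linear function, of norm $O(\varepsilon^2/N)$, of
\[
\textstyle\sum(w_tw_t^\top)\otimes(\psi_t\psi_t^\top)=\frac N2\Sigma_w\otimes\Omega_k+\Os(\sqrt N).
\]
Here we used \eqref{eq:psi} and the fact that $(w_tw_t^\top-\Sigma_w)\otimes(\psi_t\psi_t^\top)$ is a martingale difference. Each bracket is thus $\cF_{t_k}$-measurable up to an error $\Os(\varepsilon^2/\sqrt N)$. Since $\E[Y_j\mid\cF_{t_k}]=0$, we get $\E[Y_1Y_2Y_3]=O(\varepsilon^3/\sqrt N)$. This completes (b).

\emph{Step 5: part (c).} The first two bounds follow from \eqref{eq:size}, part (b) for episode $k-1$, and $\varepsilon^2\le s$. The first block of \eqref{eq:linear} shows that $\Delta_A^i-\Delta_B^iG_k=\Os(N^{-1/2})$ w.o.p. Replacing $G_k$ by $G_\star$ adds $\Os(\varepsilon s+\varepsilon^2)=\Os(N^{-1/2})$. \hfill$\square$

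\subsection*{D. Proof of Theorem~\ref{thm:lower}}

We write $\Theta$ for the true parameter and omit stars. Constants may depend on $\delta$, but not on $T$, $\varrho$, or the algorithm.

The identity $(I+BR^{-1}B^\top P)BH^{-1}=BR^{-1}$ shows that $B_{\rm c}H_{\rm c}^{-1}B_{\rm c}^\top\ne0$. Fix a unit vector $y$ on which this quadratic form is nonzero. For (ii), take $y$ from \eqref{eq:singular}. By Lemma~\ref{lem:gare}, $F_{\rm c}\ne0$, so some unit vector $p$ has $F_{\rm c}^\top P_{\rm c}p\ne0$. Put
\[
\chi=y^\top BH^{-1}B^\top y,\qquad\zeta=F^\top Pp .
\]
Let $\cU$ be a small open ball around $\Theta_{\rm c}$ whose closure consists of regular parameters. We choose it so that $|\chi|\ge c$, $\|\zeta\|\ge c$, and $\|F^j\|\le C\rho^j$ on $\cU$. Fix a level $1\le\varrho\le c_0\sqrt T$, where $c_0$ will be small.

\emph{Step 1: the posterior.} Draw $\Theta=\Theta_{\rm c}+T^{-1/4}\Sigma_w^{1/2}\Xi_0$, where $\Xi_0$ has independent standard Gaussian entries. Choose $r$ so that the ball of radius $rT^{-1/4}$ around $\Theta_{\rm c}$ has prior mass at least $1/2$. For large $T$ this ball lies in $\cU$.

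Let $S=\sum_{t<T}z_tz_t^\top$ and $V=\sqrt TI+S$. The action rule contributes no factor depending on $\Theta$ to the likelihood. Given the data $(z_0,\ldots,z_{T-1},x_T)$, we therefore have
\[
\Theta=\widehat\Theta+\Sigma_w^{1/2}\,\Xi\,V^{-1/2},
\]
where $\widehat\Theta$ is the posterior mean and $\Xi$ is standard Gaussian. With $S_{xx}=\sum_{t<T}x_tx_t^\top$, define for $\Theta'\in\cU$
\begin{multline*}
f(\Theta')=\tr(\diag(Q,R)S)\\
+\tr\!\big(P(\Theta')(\Theta'S\Theta'^\top-S_{xx})\big).
\end{multline*}
This function depends only on the data, and $f(\Theta)=\cR_T$ by \eqref{eq:square}.

\emph{Step 2: a small value forces small derivatives.} We use two facts from \cite[Chapter~2]{bcr}. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Moreover, for a semialgebraic subset of $\mathbb R^j\times\mathbb R$, there is a number $n_0$ such that every fiber in $\mathbb R$ is a union of at most $n_0$ points and intervals.

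Schur stability can be expressed by a Lyapunov inequality. So the first fact shows that $P(\cdot)$ and its partial derivatives are semialgebraic on $\cU$. Regard $f$ as a function of $\Xi$, and let $h$ be this function or one of its first partial derivatives. Fix $\gamma>0$, $K\ge1$, the data, and all entries of $\Xi$ except the $i$th. Consider the values of that entry for which
\begin{equation}\label{eq:sublevel}
\Theta\in\cU,\qquad|h|\le\gamma,\qquad|\partial_ih|>K\gamma .
\end{equation}
They form a fiber of one fixed semialgebraic set, whose parameters are $S$, $\widehat\Theta$, $V^{-1/2}$, $\gamma$, $K$, and the other entries. On each of its at most $n_0$ intervals, $h$ is monotone, so the interval has length at most $2/K$. Hence \eqref{eq:sublevel} has probability at most $n_0/K$.

Apply this to $f$ with $\gamma=\varrho$, and to its first partial derivatives with $\gamma=K\varrho$. Take $K$ to be a large multiple of $1/\delta$. Outside an event of probability $\delta/4$, the conditions $\Theta\in\cU$ and $|\cR_T|\le\varrho$ then imply that all first and second partial derivatives in $\Xi$ are at most $K^2\varrho$ in absolute value. In the original coordinates, the derivatives of $f$ at $\Theta$ along every direction $\dot\Theta$ satisfy
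\begin{equation}\label{eq:derivs}
|\dot f|\le C\varrho\|\dot\Theta V^{1/2}\|,\qquad|\ddot f|\le C\varrho\|\dot\Theta V^{1/2}\|^2 .
\end{equation}

We also need
\begin{equation}\label{eq:typical}
\|x_0\|^2+\sum_{t<T}\|w_t\|^2\le CT,\qquad\zeta^\top S_{xx}\zeta\ge cT .
\end{equation}
These bounds fail with probability $o(1)$, uniformly over $\Theta\in\cU$ and over algorithms. The first follows from the law of large numbers. For the second, given $\Theta$ and $z_0,\ldots,z_t$, the mean of $\exp(-(\zeta^\top x_{t+1})^2)$ is at most $(1+2\zeta^\top\Sigma_w\zeta)^{-1/2}\le1-c$. Markov's inequality applied to the product of these variables gives the claim.

For large $T$, the exceptional events have total probability at most $\delta/2$ under the prior. Some $\Theta$ in the ball of Step~1 thus gives them probability at most $\delta$. Fix this $\Theta$ and a nonexceptional outcome with $|\cR_T|\le\varrho$. The rest of the argument is deterministic.

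\emph{Step 3: the gradient.} Define $S_{xe}=S_{ex}^\top=\sum_{t<T}x_te_t^\top$, $S_{ee}=\sum_{t<T}e_te_t^\top$, and
\[
\beta=\tr(BS_{ee}B^\top),\qquad\beta_y=y^\top BS_{ee}B^\top y\le\beta .
\]
We have $\Theta z_t=Fx_t+Be_t$. Stability of $F$ and \eqref{eq:typical} give $\tr S_{xx}\le C(T+\beta)$. Parametrize directions by $(E_1,E_2)$ as in Lemma~\ref{lem:gare}. Then
\begin{equation}\label{eq:Vnorm}
\|\dot\Theta V^{1/2}\|^2=\sum_{t<T}\|E_1x_t+E_2e_t\|^2+\sqrt T\|\dot\Theta\|^2 .
\end{equation}

Let $\widehat X$ solve $\widehat X-F\widehat XF^\top=S_{xx}-\Theta S\Theta^\top$, and put $W=S_{xx}-\widehat X$. By \eqref{eq:dP},
\begin{align*}
\dot f&=2\tr(P\Theta S\dot\Theta^\top)-\tr\big((\dot P-F^\top\dot PF)\widehat X\big)\\
&=2\tr(PY_1E_1^\top)+2\tr(PY_2E_2^\top),
\end{align*}
where
\[
Y_1=FW+BS_{ex},\qquad Y_2=FS_{xe}+BS_{ee}.
\]
The definition of $\widehat X$ gives $W-FWF^\top=\Theta S\Theta^\top-FS_{xx}F^\top$. Expanding the right side, we find
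\begin{equation}\label{eq:chain}
\begin{gathered}
W=Y_1F^\top+Y_2B^\top,\qquad BS_{ex}=Y_1-FW,\\
BS_{ee}B^\top=Y_2B^\top-F(BS_{ex})^\top .
\end{gathered}
\end{equation}

Use \eqref{eq:derivs} and \eqref{eq:Vnorm} in the directions $(E,0)$ and $(0,EB)$, for arbitrary $E$ with $\|E\|=1$. This gives $\|Y_1\|+\|Y_2B^\top\|\le C\varrho\sqrt{T+\beta}$. By \eqref{eq:chain}, the same bound holds for $\|W\|$, $\|BS_{ex}\|$, and $\beta$. If $c_0$ is small, this forces $\beta\le T$. Therefore
\begin{equation}\label{eq:upperbeta}
\|W\|+\|BS_{ex}\|+\beta\le C\varrho\sqrt T .
\end{equation}
For small $c_0$, \eqref{eq:typical} and \eqref{eq:upperbeta} also give $\zeta^\top\widehat X\zeta\ge cT$.

\emph{Step 4: the Hessian.} Take $E_1=0$ and $E_2=py^\top B$. Directions with $E_1=0$ are invisible under equilibrium play, and they also drive the single-agent results in \cite{polderman,sf}. By Lemma~\ref{lem:gare}, $\dot P=0$ and $H\dot G=B^\top y\zeta^\top$.

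For $\Theta'\in\cU$ on the line through $\Theta$ in this direction, $A'-B'G=F$. So \eqref{eq:square} for $\Theta'$, with $a=-Gx$, gives
\[
Q+G^\top RG+F^\top P'F-P'=(G'-G)^\top H'(G'-G),
\]
where primes mark quantities of $\Theta'$. Differentiating twice at $\Theta$ yields $F^\top\ddot PF-\ddot P=2\dot G^\top H\dot G=2\chi\zeta\zeta^\top$. Consequently,
\begin{align*}
\ddot f&=\tr\big((F^\top\ddot PF-\ddot P)\widehat X\big)+2\tr(P\dot\Theta S\dot\Theta^\top)\\
&=2\chi\,\zeta^\top\widehat X\zeta+2(p^\top Pp)\beta_y .
\end{align*}
By \eqref{eq:derivs} and \eqref{eq:Vnorm}, $|\ddot f|\le C\varrho(\beta_y+\sqrt T)$. Since $\varrho\ge1$, we obtain $cT\le C\varrho(\beta_y+\sqrt T)$. For small $c_0$, this implies
\begin{equation}\label{eq:lowerbeta}
\beta_y\ge\sqrt T\qquad\text{and}\qquad\beta_y\ge cT/\varrho .
\end{equation}

\emph{Step 5: conclusion.} Since $\beta_y\le C\cD_T$, \eqref{eq:lowerbeta} proves (iii).

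Combining \eqref{eq:upperbeta} and \eqref{eq:lowerbeta} gives $\varrho^2\ge c\sqrt T$. This is false if $\varrho$ is a sufficiently small multiple of $T^{1/4}$. For that level, no nonexceptional outcome has $|\cR_T|\le\varrho$, which proves (i).

For (ii), take $E_1=0$ and $E_2=P^{-1}yy^\top B$. Then
\[
\tfrac12\dot f=y^\top Y_2B^\top y=y^\top FS_{xe}B^\top y+\beta_y .
\]
By \eqref{eq:singular} and smoothness, $\|y^\top F\|\le CT^{-1/4}$. Using \eqref{eq:derivs}, \eqref{eq:Vnorm}, \eqref{eq:upperbeta}, and $\beta_y\ge\sqrt T$, we get
\[
\beta_y\le C\varrho\big(\beta_y+\sqrt T\big)^{1/2}+C\varrho T^{1/4}\le C\varrho\sqrt{\beta_y}.
\]
Thus $\beta_y\le C\varrho^2$, and \eqref{eq:lowerbeta} gives $\varrho^3\ge cT$. This is false if $\varrho$ is a sufficiently small multiple of $T^{1/3}$, which proves (ii). \hfill$\square$

\end{document}
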